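# Detecting multiple change points in Gaussian noise of unknown covariance: a log-determinant criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a jump in the mean must be before it can be reported, when the errors have stationary Gaussian increments with unknown covariance. A procedure must avoid false reports, with probability $1-1/n$, under every such covariance and every mean. For every covariance and every spacing, the answer is governed by $\log\det(I+\beta^2\Sigma_d^{-1}/d)$. Here $\beta$ is the jump, $d$ is a constant multiple of its distance to the other jumps, and $\Sigma_d$ is the covariance matrix of $d$ increments. If this quantity is below $c\log n$, no procedure can guarantee detection when the mean elsewhere is arbitrary. We give a criterion that detects all jumps for which it is above $C\log n$, provided the true covariance is on a prespecified, polynomially long list of nonsingular covariances. A second criterion needs no list. For every covariance it matches, up to constants, an oracle that knows the covariance and uses a window shorter by a factor of order $\log n$. This holds for jumps larger than a constant times $n^{-4}$ noise standard deviations. For spacings at least a large multiple of $\log n$, the second criterion is rate optimal under the usual ARMA, long-memory and random-walk errors.

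## 1. Introduction

Zhao, Zhu and Zhu (2020) proposed the PULSE criterion for multiple change points. It averages a moving sum twice, forms a ridge ratio, and reports a change where the ratio drops below a fixed threshold. Their aim was one objective function that handles weak signals and a divergent number of changes. Their theory assumes independent errors and spacings much longer than $\sqrt n$, and they leave short spacings open. The ridge also has to be matched to the noise level. A ratio with a fixed threshold suggests a more basic question: what can be detected when false reports must be controlled without knowing anything about the noise covariance?

For independent errors of known scale, the detection rates are settled (Verzelen et al., 2023). Under dependence, existing work follows three lines.

- Keshavarz, Scott and Nguyen (2018) and Enikeeva et al. (2020) derive minimax bounds for a known, regular covariance. The latter ask whether ignorance of the covariance changes the boundary.
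- Dette, Eckle and Vetter (2020), Cho and Kirch (2022), Romano et al. (2022) and Cho and Fryzlewicz (2024) estimate a noise level or fit a parametric model.
- Shao and Zhang (2010) and Zhao, Jiang and Shao (2022) self-normalize, relying on an invariance principle.

Each line restricts the dependence. This is natural, because level shifts and strong dependence can imitate each other (Diebold and Inoue, 2001).

We determine the cost of this imitation for Gaussian errors, with no condition on their spectrum. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the covariance matrix of $d$ consecutive error increments, and put $x_j=\beta^2/(d\lambda_j)$. If the covariance is known, the signal-to-noise ratio of a jump $\beta$, averaged over its positions in the window, is $\sum_jx_j$. If false reports must be controlled under all covariances, we show that the relevant quantity becomes
$$\sum_j\log(1+x_j).$$
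The upper and lower bounds agree up to universal constants in this quantity and in $d$. They hold for all spacings, including bounded ones. For independent errors and $d\ge\log n$, the familiar condition $d\beta^2\gtrsim\log n$ becomes $d\beta^2\gtrsim\log^2n$.

The procedure attaining this law is valid under all covariances, but its power is directed at a list of working covariances. We also construct a procedure that uses no list. It loses a logarithmic factor in the spacing against a known-covariance oracle, and this loss is unavoidable in general.

Several ideas are borrowed. Intervals that must each contain a change are the output in Fryzlewicz (2024). The requirement to find each strong change whatever the others are is from Verzelen et al. (2023). Selecting the shortest intervals first follows Baranowski, Chen and Fryzlewicz (2019). After differencing, a jump is an additive outlier in the sense of Fox (1972), and our first filter is built from the reciprocal of the spectrum of Capon (1969). Inequality (A.2) is a discrete form of the leverage bound of Avron et al. (2019).

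Section 2 constructs the first criterion. Section 3 gives the matching lower bound. Section 4 removes the list, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodological Development

### 2.1 Notations

Let $X_i=\mu_i+\varepsilon_i$ for $1\le i\le n$, and write
$$Y_i=X_i-X_{i-1}=\theta_i+\eta_i,\qquad \theta_i=\mu_i-\mu_{i-1},\qquad 2\le i\le n.$$
Throughout, $\eta$ is a centred stationary Gaussian sequence. Its spectral measure $F$, defined by $\operatorname{Cov}(\eta_0,\eta_u)=\int e^{\mathrm iu\omega}\,dF(\omega)$, is an arbitrary finite symmetric measure on the circle and may depend on $n$. This covers all stationary Gaussian errors, as well as random walks and fractional Brownian motions. Put $\sigma^2=\operatorname{Var}\eta_0$.

The change points $z_1<\dots<z_K$ are the indices with $\theta_i\neq0$. With $z_0=1$ and $z_{K+1}=n+1$, let
$$\beta_k=\theta_{z_k},\qquad \Delta_k=\min(z_k-z_{k-1},\,z_{k+1}-z_k).$$
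Let $\Sigma_d$ be the covariance matrix of $(\eta_1,\dots,\eta_d)$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Define
$$\mathcal I_F(\beta,d)=\log\det\Big(I+\frac{\beta^2}{d}\Sigma_d^{-1}\Big),\tag{2.1}$$
with value $+\infty$ if $\Sigma_d$ is singular.

A procedure reports a collection of intervals. We call it **$\delta$-honest** if, for every $\mu$ and every $F$, with probability at least $1-\delta$ each reported interval contains a change point. Constants $C,c$ are universal unless stated otherwise.

### 2.2 Criterion Construction

Fix $\delta\in(0,1)$ and a finite list $\mathcal F$ of working spectral measures, all of whose covariance matrices are nonsingular. Put
$$L=\log(4n^2|\mathcal F|/\delta).$$
Consider each $F_0\in\mathcal F$, each $d\ge1$, and each $i$ with $[i-2d,i+2d]\subset[2,n]$. In this subsection $\Sigma_d$ and $\lambda_j$ refer to $F_0$. For $v>0$ let
$$N(v)=\sum_j\frac{v}{v+\lambda_j},\qquad J(v)=\sum_j\log^+\frac v{\lambda_j}.$$
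Comparing the sums term by term gives
$$\mathcal I_{F_0}(\beta,d)\le 2N(\beta^2/d)+J(\beta^2/d).\tag{2.2}$$
We construct one objective function for each term on the right.

*Weighted averaging.* Suppose $d>N_0:=800L$. Solve $N(v_1)=N_0$ and put $W=v_1(\Sigma_d+v_1I)^{-1}$. Define
$$D(i)=\frac1{N_0}\sum_{j,l=1}^dW_{jl}Y_{i+j-l},\qquad Q(i)=\frac1{2d+1}\sum_{|u|\le d}D(i+u)^2,$$
and
$$T_1(i)=\frac{72L\,Q(i)}{D(i)^2}.$$
Set $T_1(i)=\infty$ if $D(i)=0$ or $d\le N_0$. This ratio is small when the filtered data have a pulse at $i$.

*Matching the shape.* A jump can also be recognized because a few contrasts reproduce its shape very precisely. Solve $J(v_2)=14000L$ and let $\ell=\#\{j:\lambda_j<v_2\}$. Let the $d\times\ell$ matrix $P_0$ contain orthonormal eigenvectors for $\lambda_1,\dots,\lambda_\ell$. Put
$$P=\operatorname{diag}(P_0,P_0),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell,\lambda_1,\dots,\lambda_\ell).$$
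For $1\le s\le2d$, let $Z_s=P^\top(Y_{i-s+1},\dots,Y_{i-s+2d})^\top$, and let $u_s^\top$ be row $s$ of $P$. Define
$$T_2(i)=\frac1{6500L}\ \min_{|b|\ge\sqrt{dv_2}}\ \max_{1\le s\le2d}\big\|\Lambda^{-1/2}(Z_s-bu_s)\big\|^2.$$
The maximum over all placements $s$ of the window is what protects this statistic against an unknown covariance.

*Criterion.* Flag $[i-2d,i+2d]$ if $\min\{T_1(i),T_2(i)\}<1$ for some $F_0$. Go through the flagged intervals from shortest to longest, and report each one that is disjoint from those already reported. Let $\hat K$ be the number reported. We say that $z_k$ is *isolated* if it lies in a reported interval containing no other change point.

**Theorem 2.1.** *For every $\mu$ and every $F$, the following hold together with probability at least $1-\delta$.*

1. *Every reported interval contains a change point. In particular, $\hat K\le K$.*
2. *Suppose $F\le F_0$, as measures, for some $F_0\in\mathcal F$. For all $k$ and $d$ such that*
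$$\Delta_k>6d\qquad\text{and}\qquad\mathcal I_{F_0}(\beta_k,d)\ge16000L,\tag{2.3}$$
*the point $z_k$ is isolated by an interval of at most $4d+1$ points.*
3. *If every $k$ satisfies the conditions of part 2 for some $d$, then $\hat K=K$.*

**Remark 1.** Part 1 does not require the list to be correct. Part 2 places no condition on $K$ or on the other jumps. Suppose $\delta=1/n$, $|\mathcal F|\le n^A$, and $F\le F_0\le2F$ for a listed $F_0$. Then $\mathcal I_{F_0}\ge\mathcal I_F/2$, so $\mathcal I_F(\beta_k,d)\ge C(1+A)\log n$ suffices in (2.3). The numerical constants have not been optimized.

## 3. Weak signals case

Condition (2.3) is necessary up to constants for each individual $F$, even for a procedure designed for that $F$.

**Theorem 3.1.** *Fix any $\delta$-honest procedure, any $F$, any $\beta\ne0$, and integers $R\ge1$ and $3R<z\le n-3R$. Let $\mathcal M$ be the set of means with a jump $\beta$ at $z$ and no other change point in $[z-R,z+R]$. Then*
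$$\inf_{\mu\in\mathcal M}\Pr_{\mu,F}\{\text{some reported interval lies in }[z-R,z+R]\}\le\frac{\mathcal I_F(\beta,4R)+\log2}{\log(1/\delta)}.$$

Take $\delta=1/n$ and any $F$ with nonsingular covariance matrices, and apply Theorem 2.1 with $\mathcal F=\{F\}$. For $R\ge6$ and $n\ge16$, honest detection within distance $R$, with probability above $1/2$ uniformly over $\mathcal M$, is
$$\text{possible if }\ \mathcal I_F(\beta,\lfloor R/6\rfloor)\ge C\log n,\qquad\text{impossible if }\ \mathcal I_F(\beta,4R)\le c\log n.$$

**Remark 2.** Let the $\varepsilon_i$ be independent $N(0,1)$. Then $\Sigma_d$ is tridiagonal. With $a=2\operatorname{arcsinh}(|\beta|/(2\sqrt d))$, the recursion for its determinant gives
$$\mathcal I_F(\beta,d)=\log\frac{\sinh((d+1)a)}{(d+1)\sinh a}\in[\,da-\log(d+1),\ da\,].$$
The threshold is therefore $d\log(1+|\beta|/\sqrt d)\asymp\log n$. For $d\ge\log n$ it reads $d\beta^2\asymp\log^2n$. For $d\le\log n$ it reads $\log(1+|\beta|/\sqrt d)\asymp(\log n)/d$, which describes the short-spacing regime.

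## 4. Extension

We now dispense with the list. The benchmark is
$$s(d)^2=\min\Big\{\operatorname{Var}\Big(\sum_{|u|\le d}a_u\eta_u\Big):a_0=1\Big\}.$$
This is the variance of the best unbiased estimator of a jump from the increments within distance $d$, when $F$ and the location are known. Such an oracle needs $|\beta|\asymp s(d)\sqrt{\log n}$ to test at level $1/n$. For independent $N(0,1)$ errors, $s(d)^2=2/(d+1)$.

Fix an even integer $q\ge16\log_2n$, and let $h$ range over $4,8,16,\dots$

*Repeated averaging.* Let $U$ be the $q$-fold convolution of the uniform distribution on $\{-h,\dots,h\}$. Put
$$\phi(u)=\frac{\sin(\pi u/h)}{\pi u/h}\cdot\frac{U(u)}{U(0)},\qquad\phi(0)=1.$$
Write $\hat\phi(\omega)=\sum_u\phi(u)e^{-\mathrm iu\omega}$. For $0\le j\le h/4$ let $\omega_j=4\pi j/h$, and partition $(-\pi,\pi]$ into the bands
$$B_j=\{\omega:\omega_j-2\pi/h\le|\omega|<\omega_j+2\pi/h\}.$$

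*Masks.* A mask is a set $G\subset\mathbb Z/q\mathbb Z$ with $G=-G$ and $|G|\ge q/2$. Its role is to avoid narrow spectral peaks. Using the Fejér kernel, put
$$\Phi(x)=\frac{\sin^2(qx/2)}{q\sin^2(x/2)},\qquad \Phi_G(x)=\frac1{|G|}\sum_{g\in G}\Phi(x-2\pi g/q).$$
Define real symmetric filters $\psi_j$, supported in $[-2qh,2qh]$, by
$$\hat\psi_j(\omega)=\tfrac12\,\Phi_G(h\omega)\{\hat\phi(\omega-\omega_j)+\hat\phi(\omega+\omega_j)\}.$$

*Objective function.* Let $m=\kappa qh$, where $\kappa$ is a universal integer. Suppose the interval $I=[i-m-2qh,\ i+m+2qh]$ lies in $[2,n]$. Put
$$D_j(i)=\sum_u\psi_j(u)Y_{i+u},\qquad Q_j=\frac1{2m+1}\sum_{|u|\le m}D_j(i+u)^2,$$
$$\hat s^{-2}=\sum_j\frac1{Q_j},\qquad\hat\beta=\hat s^2\sum_j\frac{D_j(i)}{Q_j},\qquad c_n=2^{-q/2}\max_{t\in I}|Y_t|.$$
The ridge ratio is
$$T(i)=\frac{\sqrt q\,(\hat s+c_n)}{|\hat\beta|},$$
with $T(i)=\infty$ if some $Q_j$ or $\hat\beta$ vanishes. Flag $I$ if $T(i)<\tau$ for some mask, and select intervals as in Section 2.

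Let $\bar s(h)^2$ be the minimum of $\sum_j\alpha_j^2h^2F(B_j)$ over probability vectors $\alpha$.

**Theorem 4.1.** *There are universal constants $\kappa,\tau,C$ such that, for every $\mu$ and every $F$, the following hold together with probability at least $1-2^{-q/8}\ge1-n^{-2}$.*

1. *Every reported interval contains a change point.*
2. *For all $k$ and $h$ such that*
$$\Delta_k>3(\kappa+2)qh\qquad\text{and}\qquad|\beta_k|\ge C\{\sqrt q\,\bar s(h)+2^{-q/4}\sigma\},\tag{4.1}$$
*the point $z_k$ is isolated by an interval of at most $2(\kappa+2)qh+1$ points.*
3. *If every $k$ satisfies (4.1) for some $h$, then $\hat K=K$.*

*Moreover, $\bar s(h)\le8\,s(\lfloor h/32\rfloor)$ for every $F$.*

Take the smallest admissible $q$. The procedure then finds every jump with $|\beta_k|\ge C\{s(d)\sqrt{\log n}+n^{-4}\sigma\}$ and $\Delta_k\ge Cd\log n$ for some $d\ge1$. By Theorem 3.1 and Remark 2, the factor $\log n$ in the spacing cannot be reduced in order, even for independent errors. The procedure is in fact rate optimal for the standard models.

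**Corollary 4.2.** *Let $F$ be $f(\omega)\,d\omega/2\pi$ plus finitely many atoms. Suppose there are $\gamma\in[0,9]$, a finite set $\Omega$ and positive constants $c_0,C_0$ such that*

- *$f(\omega)\ge c_0\operatorname{dist}(\omega,\Omega)^\gamma$ everywhere;*
- *$f(\omega)\le C_0|\omega-\omega_*|^\gamma$ near some $\omega_*\in\Omega$.*

*Let $\rho(y)$ equal $1$, $1/\log y$ or $y^{1-\gamma}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. There are constants $c_F,C_F>0$ such that the following hold for $n\ge16$ and $y=R/\log n\ge C_F$.*

1. *With the smallest admissible $q$, the procedure above isolates, with probability at least $1-n^{-2}$, all $z_k$ with $\Delta_k>R$ and $\beta_k^2\ge C_F\,\rho(y)\log n$. The intervals lie inside $[z_k-R,z_k+R]$.*
2. *If $\beta^2\le c_F\,\rho(y)\log n$, the infimum in Theorem 3.1 is at most $1/2$ for every $(1/n)$-honest procedure.*

This covers invertible ARMA errors ($\gamma=2$) and fractionally integrated errors with memory parameter $b\in(-1/2,1]$ ($\gamma=2-2b$). Finitely many Gaussian sinusoids may be added to either.

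## 5. Discussion

Theorems 2.1 and 3.1 identify the threshold for each spectrum, and one procedure attains it for polynomially many spectra at once. We have not shown that one procedure attains it for all spectra simultaneously. Theorem 4.1 applies to all spectra, but we prove that it matches the lower bound only in the setting of Corollary 4.2.

The lower bound allows arbitrary changes outside the window. If remote parts of the sample are known to be free of changes, they carry information about $F$, and a smaller threshold may be possible.

Gaussianity is used throughout. Some distributional restriction is needed, because a randomly shifted periodic step function is itself stationary.

Our results are theoretical. The constants are large, and the search over masks takes polynomial time with a large exponent. We make no claim about performance at practical sample sizes.

## 6. Appendix

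We use Lemma 1 of Laurent and Massart (2000). For $a_j\ge0$, independent standard normal $g_j$ and $x>0$, each of the events
$$\sum a_jg_j^2>2\sum a_j+3x\max a_j,\qquad\quad\sum a_jg_j^2<\sum a_j-2\Big(x\sum a_j^2\Big)^{1/2}\tag{A.1}$$
has probability at most $e^{-x}$. We also use $\Pr\{|g_1|>\sqrt{2x}\}\le e^{-x}$.

### Appendix A: A lemma on ratios

**Lemma 1.** *Let $\xi$ be any centred stationary Gaussian sequence. Let $M=2m+1$ and $Q=M^{-1}\sum_{|u|\le m}\xi_u^2$.*

*(a) For $x>0$, $\Pr\{\xi_0^2>72xQ\}\le2e^{-x}$.*

*(b) For $r>0$, $w=1/(Q+r^2)$ and real $\lambda$, $E\exp(\lambda w\xi_0-864\lambda^2w)\le1$.*

**Proof.** **Step 1.** Let $\Gamma$ be the covariance matrix of $(\xi_u)_{|u|\le m}$, and put $H_\nu=\Gamma(\Gamma+\nu I)^{-1}$. Direct minimization gives
$$\nu(H_\nu)_{00}=\min_b\{\operatorname{Var}(\xi_0-b^\top\xi)+\nu\|b\|^2\}.$$
Let $H'_\nu$ be the analogous matrix for $m+1$ consecutive variables. Restrict $b$ to any of the $m+1$ subwindows of that length that contain $0$. By stationarity, $(H_\nu)_{00}$ is at most every diagonal entry of $H'_\nu$. Eigenvalue interlacing gives $\operatorname{tr}H'_\nu\le\operatorname{tr}H_\nu$. Hence
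$$(H_\nu)_{00}\le\frac2M\operatorname{tr}H_\nu\qquad\text{for all }\nu>0.\tag{A.2}$$

**Step 2.** We prove (a) for any centred Gaussian vector satisfying (A.2). Put $y=16x$. If $\operatorname{rank}\Gamma\le y$, let $\nu\to0$. Then $H_\nu$ tends to the projection onto the range of $\Gamma$, and Cauchy–Schwarz gives $\xi_0^2\le2yQ$.

Otherwise choose $\nu$ with $\operatorname{tr}H_\nu=y$, and write $\xi_0=b^\top\xi+\zeta$ with the minimizing $b$. By (A.2), $\|b\|^2\le2y/M$ and $\operatorname{Var}\zeta\le2\nu y/M$. Thus $(b^\top\xi)^2\le32xQ$, and $\zeta^2\le4x\nu y/M$ except with probability $e^{-x}$.

The eigenvalues $a_j$ of $H_\nu$ lie in $[0,1]$ and sum to $y$. The corresponding eigenvalues of $\Gamma$ are at least $\nu a_j$. By (A.1), $MQ\ge\nu(y-2\sqrt{xy})=\nu y/2$ except with probability $e^{-x}$. Outside the two exceptional events, $\zeta^2\le8xQ$. Since $(\sqrt{32}+\sqrt8)^2=72$, (a) follows.

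Put $V=\xi_0^2/(144Q)$, with $0/0=0$. Integrating the tail bound gives $Ee^V\le3$.

**Step 3.** Tilt the law of $\xi$ by $e^{-tQ}$, $t\ge0$. The tilted law is Gaussian with covariance $\Gamma(I+t'\Gamma)^{-1}$, where $t'=2t/M$. Its matrix $H_\nu$ equals $(1+\nu t')^{-1}H_{\nu/(1+\nu t')}$, so (A.2) still holds. By Step 2, $E[e^{-tQ}e^V]\le3Ee^{-tQ}$. Integrating against $e^{-ta}\,dt$ gives
$$E\frac{e^V}{Q+a}\le3E\frac1{Q+a}\qquad(a>0).\tag{A.3}$$

**Step 4.** Put $A=864$, $p=|\lambda|\sqrt w$, $Z=|\xi_0|\sqrt w$, and
$$f=\frac{Ap^2}{1+Ap^2}=\frac{A\lambda^2}{Q+r^2+A\lambda^2}.$$
By the symmetry $\xi\mapsto-\xi$, the expectation in (b) equals $E[\cosh(pZ)e^{-Ap^2}]$. We have $e^{-Ap^2}\le1-f$. We also have $\cosh t-1\le t^2e^t/2$ for $t\ge0$, $pZ\le72p^2+Z^2/288$, and $Z^2\le288e^{Z^2/288}$. Therefore
$$\{\cosh(pZ)-1\}e^{-Ap^2}\le144p^2e^{-Ap^2/2}e^V\le\frac{288p^2}{1+Ap^2}e^V=\tfrac13fe^V.$$
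By (A.3), the expectation in (b) is at most $1-Ef+Ef=1$. ∎

### Appendix B: Proof of Theorem 2.1

Fix $F_0,d,i$. In Steps 1 and 2 the window $[i-2d,i+2d]$ has no change point, and $F$ is arbitrary.

**Step 1: false alarms of $T_1$.** The variables $D(i+u)$, $|u|\le d$, form part of a centred stationary Gaussian sequence. Lemma 1(a) gives $\Pr\{T_1(i)<1\}\le2e^{-L}$.

**Step 2: false alarms of $T_2$.** By stationarity, all $Z_s$ have the same law $N(0,\Gamma)$. Put $S=\Lambda+\Gamma$ and $r_s(b)=\|\Lambda^{-1/2}(Z_s-bu_s)\|$. A Gaussian integral gives
$$Ee^{-r_s(b)^2/2}=\Big(\frac{\det\Lambda}{\det S}\Big)^{1/2}\exp\Big(-\frac{b^2}2u_s^\top S^{-1}u_s\Big).$$
Since $\sum_su_su_s^\top=I$, some $s$ satisfies $u_s^\top S^{-1}u_s\ge\operatorname{tr}S^{-1}/(2d)$. Put $v=b^2/d$. Each eigenvalue $t$ of $S$ satisfies $t^{-1/2}e^{-v/(4t)}\le v^{-1/2}$. With $r^2=6500L$, Markov's inequality for this $s$ gives
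$$\Pr\Big\{\max_sr_s(b)^2\le2r^2\Big\}\le e^{r^2}\prod_{j\le\ell}\frac{d\lambda_j}{b^2}.\tag{A.4}$$

Write $b_0=\sqrt{dv_2}$ and $J_0=14000L$. Since $\ell\ge1$, the product in (A.4) is at most $e^{-J_0}(b_0/b)^2$ for $|b|\ge b_0$.

Each $r_s$ is $\lambda_1^{-1/2}$-Lipschitz in $b$, and $(r+1)^2\le2r^2$. So $T_2(i)<1$ implies the event in (A.4) for one of the points $b=\pm(b_0+t\sqrt{\lambda_1})$, $t=0,1,\dots$ Because $1\le v_2/\lambda_1\le e^{J_0}$,
$$\sum_{t\ge0}\Big(\frac{b_0}{b_0+t\sqrt{\lambda_1}}\Big)^2\le1+\frac{b_0}{\sqrt{\lambda_1}}\le2\sqrt d\,e^{J_0/2}.$$
Hence
$$\Pr\{T_2(i)<1\}\le4\sqrt d\,e^{r^2-J_0/2}=4\sqrt d\,e^{-500L}\le e^{-L}.$$

In Steps 3 and 4, let $i=z_k$ and $\beta=\beta_k$. Assume $F\le F_0$ and (2.3).

**Step 3: power when $N(\beta^2/d)\ge N_0$.** Here $d>N_0$ and $dv_1\le\beta^2$. Also
$$0\preceq W\preceq I,\qquad \operatorname{tr}W=N_0,\qquad W\Sigma_dW\preceq v_1W.$$
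Write $D(t)=\sum_ua_uY_{t+u}$. Then $a_0=1$ and $0\le\hat a\le d/N_0$. Parseval's identity gives $\|a\|^2\le d/N_0$.

Let $\xi_t$ be the noise part of $D(t)$, and let $x$ be supported on $M$ consecutive integers. Put $x^{(s)}=(x_{s+l})_{l=1}^d$ and $\eta^{(s)}=(\eta_{s+l})_{l=1}^d$. Then
$$\sum_tx_t\xi_t=\frac1{N_0}\sum_s(Wx^{(s)})^\top\eta^{(s)}.$$
At most $M+d-1$ terms are nonzero, so Cauchy–Schwarz gives
$$\operatorname{Var}\Big(\sum_tx_t\xi_t\Big)\le\frac{(M+d-1)v_1}{N_0^2}\sum_sx^{(s)\top}Wx^{(s)}.$$
For $M=1$ this yields $\operatorname{Var}\xi_t\le\beta^2/N_0$. For $M=2d+1$, use $\sum_s\|x^{(s)}\|^2=d\|x\|^2$. The covariance matrix of $(\xi_{i+u})_{|u|\le d}$ then has norm at most $3d\beta^2/N_0^2$.

By (A.1), except with probability $2e^{-L}$, the mean square of these variables is at most $3\beta^2/N_0$, and $|\xi_i|\le|\beta|\sqrt{2L/N_0}=|\beta|/20$. The signal part of $D$ has mean square at most $\beta^2/(2N_0)$. Thus $Q(i)\le6.25\beta^2/N_0$ and $D(i)^2\ge0.9\beta^2$. This gives $T_1(i)\le500L/N_0<1$.

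**Step 4: power when $N(\beta^2/d)<N_0$.** By (2.2) and (2.3), $J(\beta^2/d)\ge14000L$. So $|\beta|\ge\sqrt{dv_2}$ and $\ell\le2N(v_2)<1600L$.

The vector $\Lambda^{-1/2}(Z_s-\beta u_s)$ is centred Gaussian. The two diagonal blocks of its covariance are at most $I$, so the covariance has trace at most $2\ell$ and norm at most $2$. By (A.1), except with probability $2de^{-L}$,
$$\max_sr_s(\beta)^2\le4\ell+6L<6500L.$$
Hence $T_2(i)<1$.

**Step 5: selection.** Apply Steps 1 and 2 to all change-free windows. For each $k$, apply Step 3 or 4 at the smallest qualifying $d$. The total failure probability is at most $(3n^2|\mathcal F|+n^2)e^{-L}\le\delta$. Outside this event every flagged interval contains a change point, which proves part 1.

Suppose $[z_k-R,z_k+R]$ is flagged and $3R<\Delta_k$. This interval is either reported or meets a reported interval that is no longer. In both cases a reported interval of at most $2R+1$ points lies in $[z_k-3R,z_k+3R]$. It contains a change point, which can only be $z_k$. Taking $R=2d$ proves part 2. Part 3 follows because reported intervals are disjoint. ∎

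### Appendix C: Proof of Theorem 3.1

We may assume that $\Sigma=\Sigma_{4R}$ is nonsingular. Put $v=\beta^2/(2R)$ and $S=\Sigma+vI$. Among the $2R$ positions $R<s\le3R$, choose one with $(S^{-1})_{ss}\le\operatorname{tr}S^{-1}/(2R)$. Let $\mathcal W$ be the window of length $4R$ whose $s$-th point is $z$. It contains $[z-R,z+R]$ and lies in $[2,n]$.

Let $e_s$ be the $s$-th coordinate vector. We compare two laws of $Y_{\mathcal W}$:

- $P_1=N(\beta e_s,\Sigma)$, which arises from a jump at $z$ under $F$;
- $P_2=N(0,S)$, which arises from no jump in $\mathcal W$ under $F+v\,d\omega/2\pi$.

By the choice of $s$,
$$2\,\mathrm{KL}(P_1\|P_2)=\log\det(I+v\Sigma^{-1})-v\operatorname{tr}S^{-1}+\beta^2(S^{-1})_{ss}\le\log\det(I+v\Sigma^{-1}).$$
Since $\log(1+2x)\le2\log(1+x)$, we get $\mathrm{KL}(P_1\|P_2)\le\mathcal I_F(\beta,4R)$.

It remains to make the other data uninformative. In both models, draw $\mu_1$ and the $\theta_i$, $i\notin\mathcal W$, independently from $N(0,t^2)$. The data are equivalent to $(Y_{\mathcal W},O)$, where $O=(X_1,(Y_i)_{i\notin\mathcal W})$. Write $O=O'+\zeta$, where $O'$ is the random signal and $\zeta$ is the noise. Condition on the noise. The laws of $(Y_{\mathcal W},O)$ and $(Y_{\mathcal W},O')$ then differ in total variation by at most $E\min(1,\|\zeta\|/t)$, which tends to $0$ as $t\to\infty$.

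Let $\varphi(y)$ be the probability that the procedure, given $(y,O')$, reports an interval inside $[z-R,z+R]$. Honesty gives $E_{P_2}\varphi\le\delta+o(1)$. If $p$ is the infimum in the theorem, then $E_{P_1}\varphi\ge p-o(1)$. The data-processing inequality gives
$$\mathrm{KL}(P_1\|P_2)\ge E_{P_1}\varphi\cdot\log(1/E_{P_2}\varphi)-\log2.$$
Letting $t\to\infty$ completes the proof. ∎

### Appendix D: Proof of Theorem 4.1

We may assume that some window fits in $[2,n]$, so $n\ge\kappa$ and $q\ge32$. Write $M=2m+1$. Until $\kappa$ is chosen in Step 5, no constant depends on it.

**Step 1: the filters.** Let $\mathcal D$ be the Fourier transform of the uniform law on $\{-h,\dots,h\}$. Then
$$\hat\phi(\omega)=\frac h{2\pi U(0)}\int_{-\pi/h}^{\pi/h}\mathcal D(\omega-x)^q\,dx.$$
Since $q$ is even and $\int\mathcal D^q=2\pi U(0)$, we have $0\le\hat\phi\le h$. Also $U(0)=\max U\ge1/n$, and $|\mathcal D(x)|\le1/2$ for $\pi/h\le|x|\le\pi$. So $\hat\phi(\omega)\le n2^{-q}$ for $2\pi/h\le|\omega|\le\pi$.

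The function $\phi$ vanishes at nonzero multiples of $h$, and $\Phi_G$ has constant Fourier coefficient $1$. Further, $0\le\Phi_G\le2$, because $\sum_{g=1}^q\Phi(x-2\pi g/q)=q$. Consequently
$$\psi_j(0)=1,\quad0\le\hat\psi_j(\omega)\le h\Phi_G(h\omega)\le2h,\quad\sum_u\psi_j(u)^2\le2h,\quad\hat\psi_j\le2n2^{-q}\text{ off }B_j.\tag{A.5}$$

**Step 2: accuracy of $\hat\beta$.** Fix $(i,h,G)$ such that $I$ has no change point other than possibly $i$. Put
$$\beta=\theta_i,\qquad\epsilon=4\sqrt q\,n2^{-q}\sigma,\qquad r=\frac{|\beta|}{\sqrt{\kappa q}}+\epsilon.$$
We claim that, except with probability $2n^2e^{-2q}$,
$$|\hat\beta-\beta|\le C_1\sqrt q\,(\hat s+r)\qquad\text{whenever all }Q_j>0.\tag{A.6}$$
If $r=0$ then all $Q_j$ vanish, so assume $r>0$.

Let $\xi_j$ be the result of applying $\psi_j$ to the spectral component of $\eta$ on $B_j$. The bands are disjoint and symmetric, so the $\xi_j$ are independent stationary Gaussian sequences. Write
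$$D_j(i+u)=\beta\psi_j(u)+\xi_j(i+u)+e_j(u).$$
By (A.5), $|e_j(u)|\le\epsilon$ for all $j$ and $|u|\le m$, except with probability $n^2e^{-2q}$. Let $Q_j^0=M^{-1}\sum_{|u|\le m}\xi_j(i+u)^2$. The triangle inequality then gives
$$\big|Q_j^{1/2}-(Q_j^0)^{1/2}\big|\le r.\tag{A.7}$$

Put $a_j=Q_j^{1/2}$ and $b_j=(Q_j^0+r^2)^{1/2}$. Then $a_j\le\sqrt2\,b_j$ and $|a_j-b_j|\le2r$. By Lemma 1(a), $|\xi_j(i)|\le12\sqrt q\,b_j$ for all $j$, except with probability $2ne^{-2q}$. Hence
$$|\xi_j(i)|\,|a_j^{-2}-b_j^{-2}|\le60\sqrt q\,r\,a_j^{-2}.\tag{A.8}$$

Put $S=\sum_j\xi_j(i)b_j^{-2}$ and $V=\sum_jb_j^{-2}$. Lemma 1(b) and independence give $Ee^{\lambda S-864\lambda^2V}\le1$. We apply the method of mixtures (de la Peña, Klass and Lai, 2004). Integrate over $\lambda\sim N(0,1/v)$, where $v=(e^{2q}n^2\sigma^2+r^2)^{-1}$, and use Markov's inequality. Except with probability $e^{-2q}$,
$$S^2\le(1728V+v)\{4q+\log(1+1728V/v)\}.$$

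Since $EQ_0^0\le n^2\sigma^2$, we have $V\ge v$ except with probability $e^{-2q}$. Since $V\le n/r^2$ and $r\ge2^{-q}\sigma$, we always have $V/v\le e^{Cq}$. Thus $|S|\le C\sqrt{qV}$, and $V\le2\hat s^{-2}$. Finally,
$$\hat\beta-\beta=\hat s^2\sum_j\{\xi_j(i)+e_j(0)\}a_j^{-2}.$$
Combining the bound on $S$ with (A.8) proves (A.6).

**Step 3: a good mask.** Let $\alpha$ attain $\bar s=\bar s(h)$. We show that some mask, depending only on $F$, $h$ and $q$, satisfies
$$\Pr\Big\{\sum_j\alpha_j^2Q_j^0>C\bar s^2\Big\}\le e^{-2q}.\tag{A.9}$$
If $\bar s=0$ any mask works, so assume $\bar s>0$.

Let $\tilde F=\sum_j\alpha_j^2h^2F|_{B_j}$, which has mass $\bar s^2$. For $g\in\mathbb Z/q\mathbb Z$, let $E_g$ be the set of $\omega$ for which $h\omega$ is within $\pi/q$ of $2\pi g/q$ modulo $2\pi$. Put $x_g=\tilde F(E_g)$. Then $x_g=x_{-g}$ and $\sum_gx_g\le2\bar s^2$. With $|\cdot|$ denoting cyclic distance, define
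$$G=\{g:\ x_{g'}\le8\bar s^2(1+|g-g'|)^2/q\ \text{ for all }g'\}.$$
Each $g'$ excludes at most $2qx_{g'}/(8\bar s^2)$ elements. So $|G|\ge q/2$, and $G$ is a mask.

Let $g'$ be at distance $l$ from $G$. Then $x_{g'}\le8\bar s^2(1+l)^2/q$. On $E_{g'}$ we have $\Phi_G(h\omega)\le C/(1+l)$, because $\Phi_G\le2$ and $\Phi(x)\le\pi^2/(qx^2)$ for $|x|\le\pi$. Hence
$$\int_{E_{g'}}\Phi_G(h\omega)^2\,d\tilde F\le C\bar s^2/q\qquad\text{for every }g'.\tag{A.10}$$

The sets $E_g$ together consist of $qh$ arcs $A$ of length $2\pi/(qh)$. Let $y$ be a unit vector indexed by $|u|\le m$. Apply $\sup_Af\le|A|^{-1}\int_Af+\int_A|f'|$ to $f=|\hat y|^2$. This gives
$$\sum_A\sup_A|\hat y|^2\le qh+4\pi m\le8M.$$
By (A.5) and (A.10), the covariance matrix of $M$ consecutive values of $\alpha_j\xi_j$ therefore has norm at most $CM\bar s^2/q$. By independence, the Gaussian quadratic form $\sum_j\alpha_j^2Q_j^0$ has largest coefficient at most $C\bar s^2/q$. Its mean is at most $4\bar s^2$. Now (A.1) gives (A.9).

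**Step 4: honesty.** Consider the event on which all of the following hold:

- (A.6) and (A.7), for all eligible $(i,h,G)$;
- $\sum_j\alpha_j^2Q_j^0\le C\bar s^2$, for all $(i,h)$ and the mask of Step 3;
- $2^{-q/4}\sigma\le|\eta_i|\le2\sqrt q\,\sigma$, for all $i$.

Its complement has probability at most $4n^42^qe^{-2q}+n2^{-q/4}\le2^{-q/8}$.

Take $\tau=1/C_1$. If $I$ contains no change point, then $r=\epsilon\le2^{-3q/4}\sigma\le c_n$. So (A.6) gives $T(i)\ge\tau$. This proves part 1.

**Step 5: power.** Let $i=z_k$ and $h$ satisfy (4.1), and use the mask of Step 3. Almost surely all $D_j(i)\ne0$, so all $Q_j>0$. By Cauchy–Schwarz, (A.7) and (A.9),
$$\hat s^2\le\sum_j\alpha_j^2Q_j\le C(\bar s^2+r^2).$$
Also $c_n\le2^{-q/2}(|\beta|+2\sqrt q\,\sigma)$ and $q2^{-q/2}\le2^{-q/4}\le\kappa^{-1/2}$. Therefore
$$C_1\sqrt q\,(2\hat s+r+c_n)\le C_2\big\{\sqrt q\,\bar s+2^{-q/4}\sigma+|\beta|/\sqrt\kappa\big\}.$$
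Choose $\kappa\ge9C_2^2$, and take $C=3C_2$ in (4.1). The right side is then less than $|\beta|$. By (A.6), $|\hat\beta|>C_1\sqrt q\,(\hat s+c_n)$, so $I$ is flagged. The selection argument in Step 5 of Appendix B gives parts 2 and 3.

**Step 6: comparison with the oracle.** Let $d=\lfloor h/32\rfloor$, and let $a$ attain $s(d)$. Put $\gamma_j=\inf_{B_j}|\hat a|$, so that $\sum_j\gamma_j^2F(B_j)\le s(d)^2$.

The function $|\hat a|$ is even, and each $B_j$ is one arc or two mirror arcs of length $4\pi/h$. Bernstein's inequality for trigonometric polynomials of degree $d$ states that $\int|\hat a'|\le d\int|\hat a|$. Hence
$$\int|\hat a|\le\frac{8\pi}h\sum_j\gamma_j+\frac{4\pi}h\int|\hat a'|\le\frac{8\pi}h\sum_j\gamma_j+\frac12\int|\hat a|.$$
Since $\int|\hat a|\ge2\pi a_0=2\pi$, we get $\sum_j\gamma_j\ge h/8$. Taking $\alpha_j$ proportional to $\gamma_j$ gives $\bar s(h)^2\le64\,s(d)^2$. ∎

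### Appendix E: Proof of Corollary 4.2

Constants here may depend on $F$.

For part 1, order the bands that contain no atom by their distance from $\pm\omega_*$. For large $h$ and $t\le ch$, the $t$-th band lies within $Ct/h$ of $\pm\omega_*$. Its mass is at most $Ch^{-1}(t/h)^\gamma$. Thus
$$\bar s(h)^{-2}=\sum_j\frac1{h^2F(B_j)}\ge c\,h^{\gamma-1}\sum_{1\le t\le ch}t^{-\gamma}\ge\frac c{\rho(h)}.$$
Take the largest $h$ with $3(\kappa+2)qh\le R$, so that $h\asymp y$. Since $\gamma\le9$, we have $2^{-q/4}\le n^{-4}\le\rho(h)^{1/2}$. Theorem 4.1 now applies.

For part 2, the function $g(x)=\log(1+v/x)$ is convex and decreasing. Let $p_j$ be orthonormal eigenvectors of $\Sigma_d$. Then $\lambda_j\ge\int|\hat p_j|^2f\,d\omega/2\pi$ and $\sum_j|\hat p_j|^2=d$. Jensen's inequality, with $d=4R$ and $v=\beta^2/(4R)$, gives
$$\mathcal I_F(\beta,4R)\le\frac{4R}{2\pi}\int\log(1+v/f)\le CR\int_0^\pi\log(1+Cvx^{-\gamma})\,dx.$$
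For $v\le1$, the last integral is at most $Cv$, $Cv\log(e/v)$ or $Cv^{1/\gamma}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

Substitute $v\le c_F\rho(y)/(4y)$ and $R=y\log n$. In each case $\mathcal I_F(\beta,4R)\le\frac14\log n$ if $c_F$ is small enough. For $n\ge16$, Theorem 3.1 then gives the bound $1/2$. ∎
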